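# Rounded Katalyst: The Cost of Reproducing a Stationary Point of a Non-Convex Finite Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Katalyst finds an $\epsilon$-stationary point of an average of $n$ functions, each $L$-smooth and $\mu$-weakly convex, with $\widetilde O((\mu n+\sqrt{nL\mu})\Delta/\epsilon^2)$ gradient evaluations, where $\Delta$ is the initial gap. Because of the term $\mu n$, other variance reduction methods are faster when $L/\mu$ is small. We ask what it costs to make two runs that see independently sampled components return the *same* stationary point. The answer is Katalyst's bound, for every condition number and up to a logarithm.

Rounding the stages of Katalyst makes its output exactly reproducible. Conversely, in polynomial dimension and for small $\epsilon$, no faster algorithm can guarantee that its two answers lie even within distance $c\Delta/\epsilon$. This is the order of the entire distance that SPIDER travels. In particular, for general smooth components, full gradient descent is optimal among reproducible methods.

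## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ \phi(x):=\frac1n\sum_{i=1}^n f_i(x)+\psi(x). \tag{1}$$

Each $f_i$ is $L$-smooth and $\mu$-weakly convex, meaning that $f_i+\frac\mu2\|\cdot\|^2$ is convex, and $\psi$ is a known closed convex function.

Katalyst (Chen et al., 2019) solves (1) by running Katyusha (Allen-Zhu, 2018) on a sequence of strongly convex subproblems. Its complexity matches the lower bound of Zhou and Gu (2019) when $L/\mu\ge n$. When $L/\mu<\sqrt n$ and $\psi=0$, it loses to SPIDER (Fang et al., 2018), because it pays for a full gradient in each of its $\mu\Delta/\epsilon^2$ stages.

However, each stage of Katalyst aims at a unique minimizer, which does not depend on the components that happen to be sampled. This suggests a question. *Can a variance reduction method return a stationary point that does not depend on its samples, and is the term $\mu n$ the price of doing so?*

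We answer yes to both parts. Table 1 compares the bounds.

**Table 1.** Gradient complexity in units of $\Delta/\epsilon^2$, for $\psi=0$ and small $\epsilon$.

| Result | Complexity | Distance between two runs |
|---|---|---|
| SPIDER (Fang et al., 2018) | $O(\sqrt nL)$ | $O(\Delta/\epsilon)$ |
| Katalyst (Chen et al., 2019) | $\widetilde O(\mu n+\sqrt{nL\mu})$ | not studied |
| Full gradients (Carmon et al., 2018) | $\widetilde O(n\sqrt{L\mu})$ | $0$ |
| **Theorem 1** | $\widetilde O(\mu n+\sqrt{nL\mu})$ | $0$ |
| Zhou and Gu (2019), linear-span methods | $\Omega(\min\{\sqrt{nL\mu},L\})$ | unrestricted |
| Peng et al. (2026), for $\mu=L$ | $\Omega(\sqrt nL)$ | unrestricted |
| **Theorem 2** | $\Omega(\mu n+\sqrt{nL\mu})$ | at most $c\Delta/\epsilon$ |

The upper bound is a short application of a known rounding idea. The lower bound is the main contribution. It must rule out every way of first finding a stationary point quickly and then removing the sampling noise with a few full gradients.

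For an example of the setting, consider regression with a non-convex sparsity penalty and data held by $n$ workers. A server broadcasts a point, and a random available worker replies. Waiting for everyone costs $n$ replies. The server can fix its own random seed, but it cannot fix who replies, so retraining may give a different model. Theorem 1 prevents this at a logarithmic cost over Katalyst.

## 2 Related Work

RapGrad (Lan and Yang, 2019) has the same complexity as Katalyst. Peng et al. (2026) proved that SPIDER is optimal for individually smooth components when agreement is not required. For $\mu=L$, our lower bound exceeds that optimal rate by a factor $\sqrt n$.

Impagliazzo et al. (2022) introduced the requirement that two runs with shared coins and fresh samples give the same output. They achieve it by randomly shifted rounding, an idea that goes back to Saks and Zhou (1999). Ahn et al. (2022) and Zhang et al. (2023) study the distance between two runs under inexact oracles, for convex and convex-concave problems. We are not aware of earlier work on the gradient complexity of either requirement for non-convex finite sums.

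Our lower bound borrows several tools:

- Random rotations come from Woodworth and Srebro (2016) and Carmon et al. (2020).
- Confining the noise to one link of a chain comes from Arjevani et al. (2023). Peng et al. (2026) also give each component one row of a random table at each link.
- Our analysis of the tables uses fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2008). Fingerprinting arguments were applied to replicable estimation by Bun et al. (2023).
- The last step uses locality-sensitive hashing (Datar et al., 2004) and correlated sampling (Kleinberg and Tardos, 2002).

The new ingredient is a smooth objective that forces any stationary point the algorithm finds to carry a fingerprint of its samples, and that sends different fingerprints far apart.

## 3 Rounded Katalyst

Write $\kappa=L/\mu$ and $S=\mu\Delta/\epsilon^2$. The letters $c,C$ denote positive absolute constants. With $\gamma=1/(2\mu)$, let

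$$\phi_\gamma(x)=\min_z\{\phi(z)+\mu\|z-x\|^2\},$$

and let $\operatorname{prox}(x)$ be the minimizer.

Following Chen et al. (2019), we call $x$ an **$\epsilon$-solution** if some $z$ satisfies $\|x-z\|\le\epsilon/L$ and $\operatorname{dist}(0,\partial\phi(z))\le\epsilon$. When $\psi=0$, this implies $\|\nabla\phi(x)\|\le2\epsilon$.

An algorithm has internal coins and accesses the components through two kinds of calls.

- A **full call** returns the values and gradients of all components at a chosen point. It costs $n$.
- In a **sampled call**, the algorithm chooses any number of points. An index $i$ is then drawn uniformly and independently. The call returns $i$ and the value and gradient of $f_i$ at those points. It costs one per point.

Apart from measurability, there is no restriction on the choice of points. SVRG, SAGA, SPIDER and Katyusha all fit this model. The *cost* of an algorithm is its worst-case total cost.

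**Definition.** Run an algorithm twice with the same coins and independent sampled indices. It is **$(\epsilon,\delta)$-reproducible** if, on every instance, with probability at least $2/3$ both outputs are $\epsilon$-solutions and lie within distance $\delta$ of each other.

### 3.1 Algorithm

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-weakly convex, with $0<\mu\le L$. The function $\psi$ is closed and convex, and $\phi(x_0)-\inf\phi\le\Delta$.

**Algorithm 1: Rounded Katalyst**, with failure probability $\rho\in(0,1)$.

1. Set $K=\lceil22S\rceil$, $\eta=\epsilon/(4L\sqrt d)$, $\theta=\rho^2/(256K^2d^2\kappa^2S)$ and $\tilde z_0=x_0$.
2. Use the coins to draw $o_1,\dots,o_K$ independently and uniformly from $[0,\eta)^d$. Let $\lfloor\cdot\rceil_s$ denote rounding to the nearest point of $o_s+\eta\mathbb Z^d$.
3. For $s=1,\dots,K$:
   - Run Katyusha from $\tilde z_{s-1}$ on $\Phi_s=\phi+\mu\|\cdot-x_{s-1}\|^2$, for enough epochs to multiply the expected gap by at most $\theta$. Call the result $\tilde z_s$.
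   - Set $x_s=\lfloor\tilde z_s\rceil_s$.
   - If $\|x_s-x_{s-1}\|\le3\epsilon/(8\mu)$ or $s=K$, return $x_s$.

**Theorem 1.** *Suppose Assumption 1 holds and $\epsilon^2\le\mu\Delta$. With probability at least $1-\rho/2$, Algorithm 1 returns an $\epsilon$-solution that is determined by $\phi$, the input parameters and the coins. Its cost is*

$$O\Big(\big(\mu n+\sqrt{nL\mu}\big)\frac{\Delta}{\epsilon^2}\log\frac{2d\kappa S}{\rho}\Big).$$

*In particular, it is $(\epsilon,0)$-reproducible for $\rho=1/3$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $0<\mu\le L$, and suppose that either*

- *(a) $\epsilon^2\le c\mu\Delta$ and $\delta\le c\sqrt{\Delta/(n\mu)}$, or*
- *(b) $\epsilon^2\le c\mu\Delta/n^2$ and $\delta\le c\Delta/\epsilon$.*

*Then, in every dimension $d\ge d_0=\operatorname{poly}(n,\kappa,S)$, any algorithm that is $(\epsilon,\delta)$-reproducible under Assumption 1 with $\psi=0$ has cost at least*

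$$c\big(\mu n+\sqrt{nL\mu}\big)\frac{\Delta}{\epsilon^2}.$$

**Remark.** In general, the tolerance in (b) is optimal up to a constant. SPIDER takes $O(L\Delta/\epsilon^2)$ steps of length $O(\epsilon/L)$, so it is $(\epsilon,C\Delta/\epsilon)$-reproducible. Thus, for $\mu=L$ and small $\epsilon$, the complexity is $\Theta(nL\Delta/\epsilon^2)$ at every tolerance from $0$ to $c\Delta/\epsilon$, attained by gradient descent. It drops by a factor $\sqrt n$ at tolerance $C\Delta/\epsilon$.

### 3.2 Analysis of the Upper Bound

We use Theorem 2.1 of Allen-Zhu (2018). For convex $2L$-smooth components and a $\mu$-strongly convex regularizer, Katyusha multiplies the expected gap by at most $\theta\le1/2$ at cost $O((n+\sqrt{n\kappa})\log(1/\theta))$. It applies to $\Phi_s$ after adding $\frac\mu2\|\cdot-x_{s-1}\|^2$ to each $f_i$ and to $\psi$. This gives the cost in Theorem 1. To prove the rest, we compare a run with a sequence that uses no samples.

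**The reference sequence.** Put $\bar x_0=x_0$, $z_s=\operatorname{prox}(\bar x_{s-1})$ and $\bar x_s=\lfloor z_s\rceil_s$. Rounding moves a point by at most $\epsilon/(8L)\le\epsilon/(8\mu)$.

If $\|\bar x_s-\bar x_{s-1}\|\le3\epsilon/(8\mu)$, then $2\mu(\bar x_{s-1}-z_s)\in\partial\phi(z_s)$ has norm at most $\epsilon$, so $\bar x_s$ is an $\epsilon$-solution. Otherwise $\|z_s-\bar x_{s-1}\|>\epsilon/(4\mu)$, and

$$\phi_\gamma(\bar x_s)\le\phi(z_s)+\frac{\epsilon^2}{64\mu}\le\phi_\gamma(\bar x_{s-1})-\frac{3\epsilon^2}{64\mu}.$$

Since $K>64S/3$, the first alternative occurs within $K$ stages.

**A run follows the reference sequence.** For the analysis, let the run complete all $K$ stages. Katyusha does not increase the expected objective, so

$$\mathbb E\,\Phi_{s+1}(\tilde z_s)\le\mathbb E\,\Phi_s(\tilde z_{s-1})+\frac{\epsilon^2}{64\mu}.$$

Every stage therefore starts with expected gap at most $2\Delta$. Strong convexity gives

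$$\mathbb E\|\tilde z_s-\operatorname{prox}(x_{s-1})\|^2\le4\theta\Delta/\mu.$$

The offset $o_s$ is independent of both points. Hence they round differently with probability at most

$$\frac{\mathbb E\|\tilde z_s-\operatorname{prox}(x_{s-1})\|_1}{\eta}\le8d\kappa\sqrt{\theta S}=\frac{\rho}{2K}.$$

If this never happens, then $x_s=\bar x_s$ for all $s$ by induction. This proves Theorem 1. ∎

### 3.3 Analysis of the Lower Bound

We first describe a general embedding, then construct the hard components, and then prove Theorem 2. The lemmas are proved in the appendices. Throughout, $x_0=0$ and $T=\lfloor c_0S\rfloor\ge1$ for a small absolute constant $c_0$. The algorithm has cost $N$.

**Embedding.** Let $F_1,\dots,F_n$ be functions on an $m$-dimensional Euclidean space, with average $F$. Call them *admissible* if:

- each $F_i$ is $C$-weakly convex and $C\kappa$-smooth, with $F_i(0)=0$;
- $\inf F\ge-CT$;
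- for some $M\ge1$, we have $\|\nabla F_i(y)\|\le M$ and $\langle\nabla F(y),y\rangle\ge-M$ everywhere.

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For a uniformly random linear isometry $U$ into $\mathbb R^d$, set

$$g_i(x)=\chi(\|x\|/R)\,F_i(U^\top x)+\tfrac12(\|x\|-R)_+^2 ,$$

and let $g$ be their average.

**Lemma 1.** *Let $0<\epsilon_0\le1$ and $R=CM/\epsilon_0$. Each $g_i$ is $A$-weakly convex and $A\kappa$-smooth for an absolute constant $A$, and $g(0)-\inf g\le CT$. If $\|\nabla g(x)\|\le\epsilon_0$, then $\|x\|\le2R$ and $\|\nabla F(U^\top x)\|\le3\epsilon_0$.*

We take $\epsilon_0$ to be a small absolute constant. With $\bar\epsilon=2\epsilon/\epsilon_0$, the components

$$f_i(x)=\frac{A\bar\epsilon^2}{\mu}\,g_i\Big(\frac{\mu x}{A\bar\epsilon}\Big)$$

satisfy Assumption 1 if $c_0$ is small. We work in the coordinates of $g$. There an $\epsilon$-solution has $\|\nabla g\|\le\epsilon_0$, and the tolerance $\delta$ becomes at most $C\mu\delta/\epsilon$.

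Queries of norm greater than $3R$ reveal nothing, and we ignore them. We identify every other query $x$ with $y=U^\top x$, and we process each call one evaluation at a time.

A *reveal rule* tracks the directions that the algorithm may know. It consists of a number $\tau>0$, an initial subspace $V_0$, and an update that takes values in a finite family of subspaces. When $F_i$ is evaluated at $y$, the current subspace $V$ grows to $V^+\supseteq V$, which is determined by $(V,i,P_Vy)$. We require

$$\operatorname{dist}(y,V)<\tau\quad\Longrightarrow\quad\nabla F_i\in V^+\text{ on a neighborhood of }y. \tag{2}$$

A run is **clean** if each query, and the output if it has norm at most $3R$, is at distance less than $\tau$ from the current subspace.

**Lemma 2.** *Given a reveal rule and $d\ge900R^2m(N+1)/\tau^2$, a run is clean with probability at least $0.99$.*

**Fingerprints.** Let $D=(240n)^2$. For each *level* $t\in[T]$ and each $v\in[D]$, draw $p_{tv}$ with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Then draw $b_{tiv}\sim\operatorname{Bernoulli}(p_{tv})$ for $i\in[n]$. All draws are made independently.

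We call $(b_{tiv})_v$ *row* $(t,i)$ and $(b_{tiv})_i$ *column* $(t,v)$. A pattern $Y\in[0,1]^{T\times D}$ is **marked** if $Y_{tv}=0$ for every all-zero column and $Y_{tv}=1$ for every all-one column.

A *reader* is an algorithm that accesses $b$ through full and sampled calls. It names levels in place of points, receives the corresponding rows, and outputs a pattern. Its coins are independent of $(p,b)$.

**Lemma 3.** *Let $c_1=1/12800$. Let $Y,Y'$ be the outputs of two runs of a reader of cost $N$, with the same $b$, the same coins and independent indices. Then*

$$\Pr\big[\,Y'\text{ is marked and }\|Y-Y'\|_2^2\le c_1TD/n\,\big]\le\frac N{nT}+\frac1{10}.$$

To separate different patterns, we use a fixed family of hash maps.

**Lemma 4.** *There are $H=\operatorname{poly}(n,T)$ linear maps $\nu_h:\mathbb R^{T\times D}\to\mathbb R^{13}$, with each coordinate of the form $u\mapsto\sum_t\pm u_{t,v_t}$, such that:*

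1. *For every $u$, $\frac1H\sum_h\|\nu_h(u)\|_2^2\le26\|u\|_2^2/D$.*
2. *Suppose $T\ge Cn^2$. If $u\in[-1,1]^{T\times D}$ and $\|u\|_2^2>c_1TD/n$, then $\|\nu_h(u)\|_\infty\le2$ for at most a $T^{-3}/100$ fraction of the $h$.*

**The hard components.** Let $J=\{-T,\dots,T\}^{13}$. The variable is $y=(a,w,\zeta)$, where $a\in\mathbb R^T$, $w\in\mathbb R^{T\times D}$ and $\zeta_1,\dots,\zeta_H\in\mathbb R^J$. Gradients and projections refer to the Euclidean norm

$$\|y\|^2=\sum_ta_t^2+\frac1{32D}\sum_{t,v}w_{tv}^2+\frac1H\sum_h\|\zeta_h\|_2^2.$$

Fix smooth scalar functions as follows, all with zero derivative for $|u|\ge9$.

- $\Upsilon(0)=0$ and $-1\le\Upsilon'\le0$. Also $\Upsilon'=-1$ for $1\le|u|\le4$, and $\Upsilon'=0$ for $|u|\le\frac12$ and for $|u|\ge5$.
- $\Lambda(u)=u$ for $|u|\le\frac32$, and $\Lambda=0$ for $|u|\ge2$.
- $0\le\xi\le1$, with $\xi=1$ for $|u|\le3$ and $\xi=0$ for $|u|\ge4$.
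- $\sigma$ is non-decreasing, $|\sigma|\le8$, and $\sigma(u)=u$ for $|u|\le7$.
- $|\sigma_0|\le8$, with $\sigma_0=0$ for $|u|\le\frac1{16}$ and $\sigma_0(u)=u$ for $\frac18\le|u|\le7$.
- $0\le\lambda\le1$, with $\lambda=0$ for $|u|\le1$ and $\lambda=1$ for $|u|\ge2$.

Define

$$r_t=a_t+\frac1{32D}\sum_v\sigma_0(w_{tv}),\qquad \ell_{ti}=a_t+\frac1{32D}\sum_vb_{tiv}\,\sigma(w_{tv}),$$

$$\Theta_t=\Big(1-\sum_{t'<t}\xi(r_{t'})^2\Big)_+^2,\qquad Y(y)_{tv}=\lambda(w_{tv}).$$

Both $r_t$ and $\ell_{ti}$ are within $1/4$ of $a_t$.

Let $B\ge0$ be a smooth bump, equal to $1$ on $[-\frac12,\frac12]^{13}$ and supported in $[-1,1]^{13}$. Let $\omega(0)=0$, $0\le\omega'\le1$ and $|\omega''|\le C$, with $\omega'=1$ on $[2,T+2]$ and $\omega'=0$ outside $[1,T+3]$. Taking positive parts coordinatewise, put

$$W(\zeta_h)=\omega(\|(\zeta_h-1)_+\|_2)-\omega(\|(-\zeta_h-1)_+\|_2),\qquad\hat\zeta_h=(|\zeta_h|-1)_+.$$

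For a small absolute constant $\beta>0$, the components are

$$F_i(y)=\sum_{t=1}^T\Upsilon(r_t)-\beta\sum_{t=1}^T\Theta_t\Lambda(\ell_{ti})-\frac1H\sum_{h=1}^H\Big[W(\zeta_h)+\beta\,\Theta_{T+1}\sum_{j\in J}B\big(\nu_h(Y(y))-j\big)\sigma(\zeta_{hj})\Big]. \tag{3}$$

The second sum starts one level at a time, in a direction that contains the sampled row. The first sum continues in whatever direction the query already contains, so it does not correct the fingerprint. Once all levels are complete, the third sum hashes the pattern and moves a distance of order $T$ along the selected coordinates.

The *open level* at $y$ is the first $t$ with $|r_t|<3$, if there is one. We say that $y$ **exposes** $(h,j)$ if $\min_t|a_t|\ge9/4$ and $\|\nu_h(Y(y))-j\|_\infty\le1$. Neither definition involves $b$.

**Lemma 5.** *For every $b$, the components (3) have the following properties.*

1. *They are admissible, with $m,M=\operatorname{poly}(n,T)$.*
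2. *The value and gradient of $F_i$ at $y$ depend on $b$ only through row $(t,i)$, where $t$ is the open level. If no level is open, they do not depend on $b$.*
3. *If $\|\nabla F(y)\|\le\beta/10$, then $\min_t|a_t|>3$, and $\|\hat\zeta_h\|_2>T$ for at least $99\%$ of the $h$.*
4. *There is a reveal rule with $1/\tau=\operatorname{poly}(n,T)$ such that the following holds in a clean run, at each query or output of norm at most $3R$. If $\min_t|a_t|\ge9/4$, then $Y(y)$ is marked. If $\hat\zeta_{hj}>0$, then an earlier query exposed $(h,j)$.*

**Proof of Theorem 2.** We show that $N>nT/10$, which gives the term $\mu n\Delta/\epsilon^2$. Suppose instead that $N\le nT/10$.

Take $3\epsilon_0\le\min\{\beta/10,1/60\}$, and embed (3) with $U$ independent of $(p,b)$. Regard $U$ as part of the coins. By Lemma 5(2), a reader of cost at most $N$ can simulate a run. The event in Lemma 3 therefore has probability at most $1/5$, whichever pattern the reader computes from its simulation.

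Let $\mathcal G$ be the event that both runs are clean and return $\epsilon$-solutions within distance $\delta$. By Lemma 2, $\Pr[\mathcal G]\ge0.64$. On $\mathcal G$, Lemma 1 shows that both outputs $y,y'$ satisfy the hypothesis of Lemma 5(3).

**Case (a).** The reader returns $Y(y)$. On $\mathcal G$, both patterns are marked by Lemma 5(3) and 5(4). For small $c$,

$$\|Y(y)-Y(y')\|_2^2\le CD\|y-y'\|^2\le Cc^2DS/n\le c_1TD/n.$$

Thus the event in Lemma 3 has probability at least $0.64$, a contradiction.

**Case (b).** For small $c$, we have $T\ge Cn^2$, and $\|y-y'\|\le T/4000$ on $\mathcal G$.

We use correlated sampling. With shared coins, two parties can each sample from their own finite distribution so that the samples differ with probability at most twice the total variation distance (Kleinberg and Tardos, 2002).

After its simulation, the reader uses new shared coins to pick a uniform $h\in[H]$. By correlated sampling, it then picks $j$ with probability proportional to $\hat\zeta_{hj}^2$ at its output. It returns the pattern of the first query that exposed $(h,j)$. If any step is undefined, it returns $0$.

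Condition on two runs in $\mathcal G$. By Lemma 5(3) and Markov's inequality, at least $97\%$ of the $h$ satisfy

$$\|\hat\zeta_h\|_2>T,\qquad\|\hat\zeta_h'\|_2>T,\qquad\|\hat\zeta_h-\hat\zeta_h'\|_2\le T/400.$$

For such $h$, the normalized vectors $e,e'$ are within $1/200$ of each other. The two sampling distributions are at total variation distance at most $\frac12\|e-e'\|_2\|e+e'\|_2\le1/200$.

So, with probability at least $0.96$, both readers pick the same $j$. By Lemma 5(4), they then return marked patterns $Y,Y'$ of queries that expose $(h,j)$. In particular, $\|\nu_h(Y-Y')\|_\infty\le2$.

There are at most $N^2\le T^3$ pairs consisting of one query from each run. By Lemma 4(2), at most $1\%$ of the $h$ satisfy the last inequality for some pair whose patterns have squared distance above $c_1TD/n$. Hence the event in Lemma 3 has probability at least $0.64\cdot0.95$, again a contradiction.

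**The remaining term.** If $\kappa<n$, then $\sqrt{nL\mu}\le\mu n$ and we are done. For $\kappa\ge n$, Appendix E shows that $N\ge c\sqrt{n\kappa}\,S$ is needed even for one run to succeed with probability $2/3$. ∎

**Remark (chosen indices).** The same bounds hold if the algorithm chooses its indices freely, but its two runs are given possibly different decompositions of the same $\phi$. Theorem 1 and Appendix E already cover this setting.

For the term $\mu n$, permute the rows uniformly at random, independently for each level and each run. This changes neither $F$ nor the marked patterns. Each newly read row is uniform among the unread rows of its level. If $N_t$ reads are made at level $t$, a fixed row is therefore read with probability at most

$$2\,\mathbb EN_t/n+\Pr[N_t>n/2]\le4\,\mathbb EN_t/n.$$

The proof of Lemma 3 then gives $4N/(nT)$ in place of $N/(nT)$, and the argument above yields $N>nT/40$.

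## 4 Conclusion

In polynomial dimension, Katalyst's bound is the complexity of finding a stationary point reproducibly, up to a logarithm and for every condition number. At high accuracy, agreement within $c\Delta/\epsilon$ costs essentially as much as exact agreement.

We have not determined whether the logarithm is needed, or whether the large tolerance remains as hard when $\epsilon^2\gg\mu\Delta/n^2$. We made no attempt to reduce the degree of the polynomial $d_0$.

## A Proofs of Lemmas 1 and 2

**Lemma 1.** On the support of the cutoff, $|F_i|\le3RM$. The cutoff has gradient $O(1/R)$ and Hessian $O(1/R^2)$. The last term of $g_i$ is convex and $1$-smooth. Thus, almost everywhere, $\nabla^2g_i$ differs from $\chi\,U\nabla^2F_iU^\top$ by $O(1)$, which gives the curvature bounds. Also $g(0)=0$ and $\inf g\ge\inf F$.

If $\|x\|\ge2R$, then $\|\nabla g(x)\|\ge R-O(M)>1$. If $\|x\|\le R$, then $\nabla g=U\nabla F$. In between,

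$$\nabla g(x)=U\nabla F(U^\top x)+(\|x\|-R)\frac{x}{\|x\|}.$$

When $\|\nabla g(x)\|\le\epsilon_0$, the inner product with $x/\|x\|$ gives $\|x\|-R\le\epsilon_0+M/R\le2\epsilon_0$. Hence $\|\nabla F(U^\top x)\|\le3\epsilon_0$. ∎

**Lemma 2.** Fix the coins and the sampled indices. Define an *ideal run*, stopped at cost $N$, in which each evaluation is answered using $F_i\circ P_{V^+}$ in place of $F_i$.

Suppose $\operatorname{dist}(y,V)<\tau$. All points of the segment from $y$ to $P_{V^+}y$ have the same projection on $V$ and are at distance less than $\tau$ from $V$. By (2), $\nabla F_i\in V^+$ on an open set containing this segment. The segment is orthogonal to $V^+$, so $F_i$ is unchanged when points near $y$ are translated along it. Its values and gradients at the two endpoints therefore agree. Consequently, the real and ideal runs coincide up to the first violation of cleanliness.

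In the ideal run, induction shows that the event that the current subspace equals a given $V$ is determined by $U|_V$. On that event, so is the next query $x$. Given $U|_V$, the restriction of $U$ to $V^\perp$ is a uniform isometry into $(UV)^\perp$. Hence, for $\|x\|\le3R$,

$$\mathbb E\big[\|P_{V^\perp}U^\top x\|^2\,\big|\,U|_V\big]\le9R^2\,\frac{m-\dim V}{d-\dim V}\le\frac{9R^2m}{d}.$$

Apply Markov's inequality and a union bound over the $N$ evaluations and the output. ∎

## B Proof of Lemma 3

Call the event $\mathcal A$. Fix a level $t$ and drop it from the notation. In this proof, $\langle u,u'\rangle=\frac1D\sum_vu_vu'_v$, with norm $\|\cdot\|_D$. Put

$$Z_{iv}=\frac{b_{iv}-p_v}{\sqrt{p_v(1-p_v)}},\qquad X_v=\sum_iZ_{iv},\qquad\bar X_v=\mathbb E[X_v\mid b].$$

Given $p$, the $Z_{iv}$ are independent with mean $0$ and variance $1$.

**A marked pattern correlates with the rows.** For a fixed binary column $\mathbf b$ with $k$ ones,

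$$\mathbb E\big[X_v\mathbf 1\{b_{\cdot v}=\mathbf b\}\big]=\frac1\pi\int_0^1\frac{d}{dp}\big[p^k(1-p)^{n-k}\big]\,dp=\frac{\mathbf 1\{k=n\}-\mathbf 1\{k=0\}}\pi.$$

So if $Y'$ is marked, then $\langle Y',\bar X\rangle=\frac1D\sum_v(\bar X_v)_+$. The right side is an average of independent variables with mean $1/\pi$ and variance at most $n$.

Given $b$, the $p_v$ are independent of one another and of $Y'$. Thus $\mathbb E\langle Y',X-\bar X\rangle^2\le n/D$. It follows that there is a variable $\mathcal E\ge0$, with $\mathbb E\mathcal E\le2\sqrt{n/D}$, such that on $\mathcal A$,

$$\sum_i\langle Y',Z_i\rangle\ge1/\pi-\mathcal E.$$

Choose weights $0\le\alpha_i\le\langle Y',Z_i\rangle_+$, depending only on $(Y',Z)$, whose sum is $\min\{\frac14,\sum_i\langle Y',Z_i\rangle_+\}$. On $\mathcal A$, this sum is at least $\frac14-\mathcal E$.

**Rows that the first run reads.** Let $N_t$ be the cost that the first run spends on level $t$, and let $I$ be the set of rows it reads there. Condition on $p$, $b$, the coins and the second run.

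A sampled call that names level $t$ reads a given row with probability $1/n$. A full call reads it at cost $n$. So each row lies in $I$ with conditional probability at most the conditional mean of $N_t/n$. Hence

$$\mathbb E\sum_{i\in I}\alpha_i\le\frac{\mathbb EN_t}{4n}.$$

**Rows that it does not read.** If $i\notin I$, then $Y$ equals the output obtained when row $(t,i)$ is replaced by zeros. Given $p$, that output is independent of $Z_i$. Therefore

$$\mathbb E\big[\mathbf 1\{i\notin I\}\,|\langle Y,Z_i\rangle|\big]\le1/\sqrt D.$$

Next, put $\Gamma^2=\sum_{i,i'}|\langle Z_i,Z_{i'}\rangle|$. Then $\mathbb E\Gamma^2\le n+n^2/\sqrt D\le2n$. By Cauchy–Schwarz,

$$\sum_i|\langle Y-Y',Z_i\rangle|\le\Gamma\,\|Y-Y'\|_D.$$

**Combining the bounds.** For $i\notin I$, use $\alpha_i\le|\langle Y,Z_i\rangle|+|\langle Y-Y',Z_i\rangle|$. Restoring the level index gives

$$\frac{\Pr[\mathcal A]}4\le2\sqrt{\frac nD}+\frac{\mathbb EN_t}{4n}+\frac n{\sqrt D}+\sqrt{2n\,\mathbb E\big[\mathbf 1_{\mathcal A}\|Y_t-Y'_t\|_D^2\big]}.$$

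Average over $t$, using $\sum_tN_t\le N$ and concavity of the square root:

$$\Pr[\mathcal A]\le\frac N{nT}+\frac{12n}{\sqrt D}+4\sqrt{2c_1}=\frac N{nT}+\frac1{10}.\qquad∎$$

## C Proof of Lemma 4

Choose all signs and all indices $v_t$ independently and uniformly. Then $\mathbb E\|\nu_h(u)\|_2^2=13\|u\|_2^2/D$. Apply Hoeffding's inequality to each entry of $\frac1H\sum_h\nu_h^\top\nu_h$. For polynomially large $H$, part 1 holds with probability above $1/2$.

For part 2, round each entry of $u$ away from zero to a multiple of $1/T$. This does not decrease $\|u\|_2$, and it changes each coordinate of $\nu_h(u)$ by at most $1$. It therefore suffices to treat at most $(2T+1)^{TD}$ vectors, with threshold $3$ in place of $2$.

For each such vector, a coordinate of $\nu_h(u)$ is a sum of independent centered variables bounded by $1$. Its variance is $\|u\|_2^2/D\ge c_1T/n\ge c_1\sqrt T$. By the Berry–Esseen theorem, it lies in $[-3,3]$ with probability $O(T^{-1/4})$.

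All 13 coordinates do so with probability $O(T^{-13/4})$, which is at most $T^{-3}/200$ for large $T$. Hoeffding's inequality and a union bound now give part 2 with probability above $1/2$, again for polynomially large $H$. ∎

## D Proof of Lemma 5

**Part 2.** If $|r_t|\ge3$, then $|\ell_{ti}|\ge5/2$, so $\Lambda(\ell_{ti})$ vanishes near $y$. If $t$ comes after the open level, then $\Theta_t$ vanishes near $y$. So only the open level contributes to the second sum in (3). The other sums do not involve $b$.

**Part 1.** The maps $r_t$ and $\ell_{ti}$ have bounded gradients and Hessians, and different levels use disjoint variables. Hence the first sum is $C$-smooth.

The function $Q=\sum_{t'<t}\xi(r_{t'})^2$ has bounded Hessian and satisfies $\|\nabla Q\|\le C\sqrt Q$. So $\Theta_t=(1-Q)_+^2$ is bounded, $C$-Lipschitz and $C$-smooth. Only one term of the second sum is locally non-zero, so that sum is $C$-smooth.

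Each norm in $W$ is a distance to a convex set, and $\omega$ is constant where that distance is below $1$. So $W$ is $C$-smooth.

The function $(\nu,\zeta_h)\mapsto\sum_jB(\nu-j)\sigma(\zeta_{hj})$ has boundedly many locally non-zero terms. It is therefore bounded, together with its first two derivatives. Along a direction $u$ in the $w$ variables, the first two derivatives of $\nu_h(Y)$ are $\nu_h(\lambda'(w)u)$ and $\nu_h(\lambda''(w)u^2)$, with products taken coordinatewise. We have

$$\frac1H\sum_h\|\nu_h(\lambda'(w)u)\|_2^2\le\frac{C\|u\|_2^2}{D},\qquad\frac1H\sum_h\|\nu_h(\lambda''(w)u^2)\|_1\le\frac{C\|u\|_2^2}{D}.$$

The first bound follows from Lemma 4(1). The second follows from Lemma 4(1) applied to basis vectors, because the entries of $\nu_h$ lie in $\{0,\pm1\}$. By the chain and product rules, the third sum is $C$-smooth.

Finally, $F_i(0)=0$ and $|F_i|\le CT$, so smoothness gives $\|\nabla F_i\|\le C\sqrt T$. Every coordinate in which $\nabla F(y)$ is non-zero has magnitude $O(T)$ at $y$. Thus $|\langle\nabla F(y),y\rangle|\le\operatorname{poly}(n,T)$.

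**Part 3.** The bounds above give $|\partial_{a_t}F-\Upsilon'(r_t)|\le C\beta\le1/2$ for small $\beta$. If $\|\nabla F\|\le\beta/10$, then $\Upsilon'(r_t)\ne-1$. So every level has $|r_t|<1$ or $|r_t|>4$.

Suppose some level has $|r_t|<1$, and take the first. It is the open level, $\Theta_t=1$, and $\Lambda'(\ell_{ti})=1$ for all $i$. Also $\Theta_{T+1}$ vanishes nearby. Then $\partial_{a_t}F=\Upsilon'(r_t)-\beta\le-\beta$, a contradiction. Hence all $|r_t|>4$, which gives $|a_t|>3$ and $\Theta_{T+1}=1$.

Consider the bracket in (3) for an $h$ with $\|\hat\zeta_h\|_2\le T$. Each of its terms, including both terms of $W$, is non-decreasing in every $\zeta_{hj}$. Their gradients in $\zeta_h$ therefore cannot cancel.

If one of the two norms in $W$ is at least $2$, the gradient of the bracket in $\zeta_h$ has norm at least $1$. Otherwise all $|\zeta_{hj}|\le3$, and the $j\in J$ nearest to $\nu_h(Y)\in[-T,T]^{13}$ has partial derivative at least $\beta$. The fraction of such $h$ is thus at most $\|\nabla F\|^2/\beta^2\le1/100$.

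**Part 4.** Let $V_0$ be the subspace defined by

$$\zeta=0,\qquad w_{tv}=0\ \text{ on all-zero columns},\qquad w_{tv}=a_t\ \text{ on all-one columns}.$$

At a query $y$, put $\bar y=P_Vy$. If $\min_t|\bar a_t|\ge5/2$, add to $V$ the axis of every $\zeta_{hj}$ with $\|\nu_h(Y(\bar y))-j\|_\infty\le1$. Otherwise leave $V$ unchanged.

Take $\tau=1/(32\sqrt{32D+H})$, and suppose $\operatorname{dist}(y,V)<\tau$. Every coordinate of $y-\bar y$ is then smaller than $1/32$ in magnitude. So, at and near $y$:

- $|w_{tv}|<1/32$ on all-zero columns;
- $|w_{tv}-a_t|<1/16$ on all-one columns;
- $|\zeta_{hj}|<1/32$ on axes not yet added.

On non-constant columns, $y$ and $\bar y$ have the same $w_{tv}$, because those axes lie in $V$. Consequently, if $\min_t|a_t|\ge9/4$, then $Y(y)=Y(\bar y)$ and this pattern is marked. In particular, an axis is added only when $y$ exposes it. This proves both assertions about clean runs.

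It remains to check (2). We examine each contribution to $\nabla F_i$ near $y$.

- **Through $r_t$.** The coefficient of $\nabla r_t$ vanishes unless $\frac12\le|r_t|\le5$. In that range, $\sigma_0'(w_{tv})$ equals $1$ on all-one columns and $0$ on all-zero columns. The $a_t$-coordinate of $\nabla r_t$ is $1$, and its $w_{tv}$-coordinate is $\sigma_0'(w_{tv})$. So $\nabla r_t\in V_0$.
- **Through $\ell_{ti}$.** The coefficient vanishes unless $|\ell_{ti}|\le2$. Then $b_{tiv}\sigma'(w_{tv})$ equals $1$ on all-one columns and $0$ on all-zero columns. So $\nabla\ell_{ti}\in V_0$.
- **Through $Y$.** This contribution vanishes unless $\Theta_{T+1}>0$, which forces all $|a_t|\ge11/4$. Then $\lambda'(w_{tv})=0$ on constant columns, and the contribution lies in $V_0$.
- **Through $\zeta$.** The function $W$ is locally independent of the axes not yet added. Suppose the last term has a non-zero $\zeta_{hj}$-derivative arbitrarily near $y$. Then $\min_t|a_t|\ge11/4$ and $\|\nu_h(Y(y))-j\|_\infty\le1$, so that axis belongs to $V^+$. ∎

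## E The Term $\sqrt{nL\mu}$

Zhou and Gu (2019) proved this bound for linear-span methods. Rounding leaves the span, so we give a proof for all algorithms, including those that choose their indices. The chain is a variant of that of Carmon et al. (2021).

Let $\kappa\ge n$, $q=\lfloor\sqrt{\kappa/n}\rfloor$ and $m=qT$. Give $\mathbb R^m$ the norm $\|y\|^2=\frac1q\sum_jy_j^2$, and put $y_0=1$. Let $G(0)=0$ and

$$G'(u)=\min\Big\{q,\ q^2\Big(u-\frac1{8q}\Big)_+\Big\}.$$

Fix a smooth $\Xi$ with $\Xi(0)=0$ and $-1\le\Xi'\le0$. Require $\Xi'=-1$ on $(-\infty,-\frac14]\cup[\frac14,\frac34]$, and $\Xi'=0$ on $[-\frac18,\frac18]\cup[1,\infty)$.

Draw owners $i_1,\dots,i_m$ independently and uniformly from $[n]$. Up to a constant that makes $F_i(0)=0$, set

$$F_i(y)=\frac1q\Big[\sum_{j=1}^m\Xi(y_j)+n\sum_{j:\,i_j=i}G(y_{j-1}-y_j)\Big].$$

These functions are $C$-weakly convex, $(C+4nq^2)$-smooth and polynomially Lipschitz. We have $\Xi\ge-1$ and $u\,\Xi'(u)\ge-1$, and $G$ is non-negative and convex with $G(1)\le q$. So both $F(y)$ and $\langle\nabla F(y),y\rangle$ are at least $-T-1$, and the family is admissible.

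**The gradient is large before the end.** We claim that $|y_m|\le1/(16q)$ implies $\|\nabla F(y)\|>1/60$.

Extend $y$ by zeros and put $P_j=G'(y_{j-1}-y_j)\in[0,q]$. The gradient coordinates are $\Xi'(y_j)-P_j+P_{j+1}$, and this expression vanishes for $j>m$. If the claim fails, Cauchy–Schwarz gives

$$P_{j'}\ge P_j+\sum_{l=j}^{j'-1}|\Xi'(y_l)|-\frac q{16}\qquad\text{for }1\le j\le j'\le j+10q. \tag{4}$$

Let $j_0\ge0$ be the last index with $y_{j_0}>3/4$. Suppose $P_j<q/8$ for all $j>j_0$. Then $y$ falls by less than $1/(4q)$ per step, so its next $q$ entries lie in $[\frac12,\frac34]$. Now (4) gives $P_{j_0+q+1}\ge15q/16$, a contradiction.

Hence some $j_1>j_0$ has $P_{j_1}\ge q/8$. By (4), $P_j>0$ for the next $10q$ indices, so $y$ falls by at least $1/(8q)$ per step. From index $j_1+8q$ to $j_1+10q$, it is at most $-1/4$. Then (4) gives $P_{j_1+10q}>q$, which is impossible. This proves the claim.

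**Reaching the end is slow.** Start with $V_0=\{0\}$. When $V$ is spanned by the first $j<m$ axes, add the next axis as soon as component $i_{j+1}$ is evaluated. This satisfies (2) with $\tau=1/(16q^{3/2})$. By the claim and Lemma 1, a clean successful run must add all $m$ axes.

Stop the run at its first violation of cleanliness. Until axis $j+1$ is added, the answers do not depend on the later owners. They depend on $i_{j+1}$ only through whether that component has been evaluated since axis $j$ was added. So each axis is added within $u$ evaluations of the preceding one with probability at most $u/n$.

If all axes are added within $N$ evaluations, at least half of them take at most $2N/m$ evaluations each. By Markov's inequality, this has probability at most $4N/(mn)$. With Lemma 2, success probability $2/3$ therefore requires

$$N>mn/8\ge c\sqrt{n\kappa}\,S=c\sqrt{nL\mu}\,\frac{\Delta}{\epsilon^2}.\qquad∎$$
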